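# NORMAL AND NONNORMAL LIMITS FOR LEAST SQUARES CROSS-VALIDATION BANDWIDTHS: A CRITERION ON THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_n$ be the least squares cross-validation bandwidth of a kernel density estimator, and let $H_n^*$ and $h_n^*$ minimize the integrated squared error and its mean. For smooth kernels, van Es (1992) proved that $H_n-H_n^*$ and $H_n-h_n^*$ are asymptotically normal, even if the density has jumps or kinks. We find a necessary and sufficient condition on the kernel for this conclusion. Our kernels are bounded, symmetric, compactly supported probability densities obeying a weak oscillation bound, for which bounded variation or Hölder continuity suffices. Our densities are bounded, with an integrated squared bias that behaves like a power up to its second derivative; they include the three classes of van Es. In this setting normality holds if and only if the squared $L^2$ modulus of the kernel under dilation varies regularly with index 2. The classical rate holds if and only if $xK'(x)$ is square integrable. If the modulus varies regularly with a smaller index, the limit is the minimizer of a parabola plus a fractional Brownian motion. For some differentiable kernels there is no nondegenerate limit law at all.

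*AMS subject classifications.* Primary 62G07; secondary 62E20.
*Key words and phrases.* Density estimation, bandwidth selection, cross-validation, domain of attraction, fractional Brownian motion.

## 1. Introduction and results

Suppose that $X_1,\dots,X_n$ are independent real observations with density $f$. We write $G_h(x)=h^{-1}G(x/h)$, and $\|\cdot\|$ is the $L^2$ norm. The kernel estimator of $f$ and its integrated squared error are
$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \mathrm{ISE}_n(h)=\|f_{nh}-f\|^2 .$$
Least squares cross-validation, due to Rudemo (1982) and Bowman (1984), chooses $h$ by minimizing
$$\mathrm{LS}_n(h)=\|f_{nh}\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$
Let $H_n$, $H_n^*$ and $h_n^*$ minimize $\mathrm{LS}_n$, $\mathrm{ISE}_n$ and $\mathrm{MISE}_n=E\,\mathrm{ISE}_n$ over all $h>0$. Since $K$ may be discontinuous, we only ask that they be measurable and attain the infimum up to $o_p(1/n)$.

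Stone (1984) proved that $H_n$ is optimal to first order for bounded densities and Hölder continuous kernels. For smooth densities and kernels, Hall and Marron (1987) showed that $H_n-H_n^*$ and $H_n-h_n^*$ are asymptotically normal, with relative size $n^{-1/10}$; see also Scott and Terrell (1987). The closest earlier result is Theorem 1.3 of van Es (1992). It extends normality to densities with jumps or kinks, where the relative sizes are $n^{-1/4}$ and $n^{-1/8}$. Later work on modified criteria includes Savchuk, Hart and Sheather (2010) and, for densities with kinks, Savchuk (2017).

These central limit theorems are proved by differentiating the criterion, so they need a smooth kernel. Other behaviour is possible without differentiability: for trigonometric series estimators, Maillard (2021) approximated hold-out and incomplete $V$-fold criteria by a convex function plus a time-changed Brownian motion. We determine how much smoothness of the kernel is needed, and what replaces the normal law. We know of no earlier necessary condition of this kind.

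Our assumption on the density concerns the integrated squared bias $B(h)=\|K_h*f-f\|^2$.

**CONDITION F′.** The density $f$ is bounded, $B$ is twice continuously differentiable on some interval $(0,h_0)$, and for some $\rho>0$,
$$hB'(h)/B(h)\to\rho,\qquad h^2B''(h)/B(h)\to\rho(\rho-1)\qquad(h\downarrow0).$$

The densities of van Es have compact support and are twice continuously differentiable off a finite set, where $f,f',f''$ have finite one-sided limits. They fall into the *jump case* ($f$ jumps), the *kink case* ($f'$ jumps but $f$ does not) and the *smooth case* (neither jumps). By Lemma 2.6 they satisfy Condition F′ with $\rho=1$, $3$ and $4$, for every kernel considered below. That lemma also gives examples with fractional $\rho$.

**CONDITION K′.** The kernel $K$ is a bounded symmetric Borel probability density vanishing outside $[-1,1]$. For some $\eta\in(0,1]$, the oscillation
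$$\omega_s(x)=\sup_{|u|,|u'|<s}|K(xe^u)-K(xe^{u'})|$$
satisfies $\int\omega_s(x)\,dx=O(s^\eta)$ as $s\downarrow0$.

The oscillation bound holds for Hölder continuous kernels. By Fubini's theorem it holds with $\eta=1$ whenever $\int_{x\neq 0}|x|\,|dK|(x)<\infty$, and so for all kernels of bounded variation.

**DEFINITION 1.1.** The *dilation modulus* of $K$ is $V(s)=\|e^{s/2}K_{e^s}-K\|^2$.

With $k(y)=\sqrt2\,e^{y/2}K(e^y)$ we have $V(s)=\|k(\cdot-s)-k\|^2$. By Plancherel's theorem,
$$V(s)=\int|e^{is\xi}-1|^2\mu(d\xi),\qquad \mu(d\xi)=\frac1\pi\Big|\int_0^1x^{-1/2+i\xi}K(x)\,dx\Big|^2d\xi .\tag{1.1}$$
Thus $V(s)/s^2\to\int\xi^2d\mu\in(0,\infty]$ as $s\to0$. We call $K$ a *Sobolev kernel* if this limit is finite, and *rough* otherwise. The limit is finite exactly when $k$ has a weak derivative in $L^2$. Equivalently, $K$ has a version that is locally absolutely continuous on $(0,\infty)$ with $xK'(x)\in L^2$. For such kernels we put, following van Es,
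$$L(x)=K(x)+xK'(x),\qquad M=L-K*L .$$

**DEFINITION 1.2.** Let $\alpha_0=\|K\|^2$ and $\kappa=(1+\rho)\alpha_0$. Let $h_n$ minimize $A_n(h)=\alpha_0/(nh)+B(h)$ on $(0,1]$, and put
$$\sigma_n^2(F,G)=nh_n\operatorname{var}\big(F_{h_n}*f(X_1)\big)+2\|f\|^2\|G\|^2 .$$

We shall see that $h_n^*\sim h_n=n^{-1/(1+\rho)+o(1)}$. We call a sequence *asymptotically normal* if it converges in law to $N(0,1)$ after some deterministic centering and scaling.

**THEOREM 1.3.** *Assume Conditions* F′ *and* K′, *and let $D_n$ be either $H_n-H_n^*$ or $H_n-h_n^*$.*

(i) *$D_n$ is asymptotically normal if and only if $V$ is regularly varying at $0$ with index $2$.*

(ii) *$D_n=O_p(h_n^{3/2})$ if and only if $K$ is a Sobolev kernel. In that case $\sigma_n(L,L)$ and $\sigma_n(2M,M)$ are bounded away from $0$ and $\infty$, and*
$$\frac{\kappa\,(H_n-H_n^*)}{2h_n^{3/2}\sigma_n(L,L)}\to_{\mathscr D}N(0,1),\qquad \frac{\kappa\,(H_n-h_n^*)}{2h_n^{3/2}\sigma_n(2M,M)}\to_{\mathscr D}N(0,1).$$

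(iii) *Let $K$ be rough and let $V$ be regularly varying at $0$ with index $2\theta$. Then $0<\theta\le1$, and there are positive $\delta_n\to0$ with*
$$\kappa^2\delta_n^4\sim8\|f\|^2h_nV(\delta_n).\tag{1.2}$$
*For any such sequence,*
$$\frac{D_n}{h_n\delta_n}\to_{\mathscr D}\ \operatorname*{argmin}_{t\in\mathbb R}\{t^2/2+W^\theta(t)\},$$
*where $W^\theta$ is two-sided fractional Brownian motion with $EW^\theta(t)^2=|t|^{2\theta}$. The limit is $N(0,1)$ if $\theta=1$. It is neither normal nor degenerate if $\theta<1$.*

(iv) *In all cases $D_n/h_n=O_p(h_n^{1/(4-\eta)})$.*

By (1.1), $1-V/(2\alpha_0)$ is the characteristic function of the probability measure $\mu/\alpha_0$. So the bandwidth is asymptotically normal exactly when this measure lies in the domain of attraction of the normal law. It has the classical rate exactly when this measure has finite variance.

**COROLLARY 1.4.** *Let $K$ be proportional to $(1-x^2)^\beta$ on $[-1,1]$, with $\beta\ge0$, and assume Condition* F′. *Then $(H_n-H_n^*)/H_n^*$ and $(H_n-h_n^*)/h_n^*$ behave as follows.*

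| Kernel | Exact order | Limit law |
|---|---|---|
| $\beta>1/2$ | $h_n^{1/2}$ | normal |
| $\beta=1/2$ | $(h_n\log n)^{1/2}$ | normal |
| $\beta<1/2$ | $h_n^{1/(3-2\beta)}$ | that of (iii), with $\theta=\beta+1/2$ |

*For the uniform kernel,*
$$\Big(\frac{(1+\rho)^2}{64\|f\|^2h_n}\Big)^{1/3}\frac{H_n-H_n^*}{H_n^*}\to_{\mathscr D}\operatorname*{argmin}_t\{t^2+W^{1/2}(t)\}.$$

The last limit is the law of Chernoff (1964), familiar from cube root asymptotics [Kim and Pollard (1990)]. With the uniform kernel, the relative rates $n^{-1/4}$, $n^{-1/8}$, $n^{-1/10}$ of van Es thus become $n^{-1/6}$, $n^{-1/12}$, $n^{-1/15}$. By part (iv), no kernel of bounded variation in our class has a slower rate.

**PROPOSITION 1.5.** *There is a unimodal, everywhere differentiable kernel with support $[-1,1]$, satisfying Condition* K′, *with the following property. For every $f$ satisfying Condition* F′, *no centering and scaling gives $D_n$ a nondegenerate limit law.*

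**REMARK 1.6.** Van Es states his theorem for differentiable kernels. His variances presuppose $L\in L^2$, and his proof uses that $L$ is bounded. Proposition 1.5 shows that some such restriction is necessary. His kernels with $L\in L^2$ are Sobolev kernels satisfying Condition K′, so part (ii) contains his theorem. His constants $\sigma_j^2(F)$ are the limits of the first term of $\sigma_n^2(F,G)$.

One printed factor needs correction. In the jump case, where $B(h)\sim\alpha_1h$, part (ii) gives $\alpha_0^{-1/2}\alpha_1^{-3/2}$ in place of $\alpha_0^{-5/2}\alpha_1^{5/2}$. The difference comes from his Lemma 2.1: the second derivative of $\alpha_0/(nh)+\alpha_1h$ at its minimum is $2\alpha_0^{-1/2}\alpha_1^{3/2}n^{1/2}$.

**REMARK 1.7.** For nonnormal limits we prove that regular variation of $V$ is sufficient. We do not know whether it is necessary.

## 2. Proofs

We study the criteria as processes in $\log h$ and never differentiate them. Conditions F′ and K′ are assumed up to the end of the proof of Lemma 2.4. The letters $c,C$ denote positive constants not depending on $n$, and $n$ is large. Outer probabilities are used where needed. We write $\hat G(u)=\int e^{iux}G(x)\,dx$. For regular variation we refer to Bingham, Goldie and Teugels (1987).

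The function $V$ is even and continuous, and $V^{1/2}$ is subadditive. By (1.1) and Condition K′,
$$cs^2\le V(s)\le C|s|^\eta\qquad(|s|\le1).\tag{2.1}$$
Since $K$ is a symmetric density with compact support, $1-\hat K(u)\asymp\min(1,u^2)$. Hence
$$B(h)\asymp\int\min(1,h^4u^4)|\hat f(u)|^2du,\tag{2.2}$$
and so $B(h')\ge cB(h)>0$ for $h'\ge h$. Since $\inf A_n\to0$, it follows that $h_n\to0$ and that $h_n$ minimizes $A_n$ on $(0,\infty)$. By Condition F′, $B$ is regularly varying with index $\rho$, and the equation $A_n'(h_n)=0$ gives
$$nh_nB(h_n)\to\alpha_0/\rho,\qquad h_n=n^{-1/(1+\rho)+o(1)},\qquad h_{n+1}/h_n\to1 .\tag{2.3}$$

Write $H_n^{(0)},H_n^{(1)},H_n^{(2)}$ for $h_n^*,H_n^*,H_n$. Given positive $\delta_n\to0$, put $t_n^{(i)}=\delta_n^{-1}\log(H_n^{(i)}/h_n)$. If these three variables are $O_p(1)$, then
$$H_n-H_n^{(i)}=h_n\delta_n\big(t_n^{(2)}-t_n^{(i)}+o_p(1)\big).\tag{2.4}$$

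A positive sequence $d_j\to0$ is a *scaling sequence with limit $v$* if, for some $\gamma\in(0,2]$,
$$V(d_jt)/V(d_j)\to v(t)\quad(t\in\mathbb R),\qquad V(d_jt)/V(d_j)\le C|t|^\gamma\quad(|t|\le1).$$
Call $v$ *admissible* if $v(t)\le C(|t|^\gamma+t^2)$ for some $\gamma\in(0,2]$ and there is a centered Gaussian process $W_v$ with $W_v(0)=0$ and $E(W_v(t)-W_v(t'))^2=v(t-t')$. Limits of scaling sequences are admissible, by (1.1) and subadditivity.

Theorem 1.3 rests on four lemmas. In the first two, $n$ may run through a subsequence.

**LEMMA 2.1.** *Suppose that $\delta_n\to0$ and that, for some $\gamma\in(0,2]$,*
$$h_nV(\delta_nt)\le C\delta_n^4|t|^\gamma\qquad(|t|\le1).\tag{2.5}$$
*Then $t_n^{(i)}=O_p(1)$ for $i=0,1,2$.*

**LEMMA 2.2.** (a) *If $K$ is a Sobolev kernel, the bounds on $\sigma_n$ and the two limits in Theorem* 1.3(ii) *hold.*

(b) *If $K$ is rough and $(\delta_n)$ is a scaling sequence with limit $v$ satisfying* (1.2), *then $D_n/(h_n\delta_n)\to_{\mathscr D}\tau_v$, with $\tau_v$ as in the next lemma.*

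**LEMMA 2.3.** *If $v$ is admissible, then $W_v$ has a continuous version, and $t^2/2+W_v(t)$ almost surely has a unique minimizer $\tau_v$. Suppose further that*
$$v(t)=a^2t^2+v_0(t),\quad v_0\text{ admissible},\quad v_0\not\equiv0,\quad v_0(t)=o(t^2)\ \ (t\to\infty).\tag{2.6}$$
*Then $\tau_v$ is neither normal nor degenerate.*

**LEMMA 2.4.** *If $V$ is not regularly varying with index $2$, there is a scaling sequence whose limit satisfies* (2.6).

**PROOF OF THEOREM 1.3.** By (2.1), $\delta_n=h_n^{1/(4-\eta)}$ satisfies (2.5) with $\gamma=\eta$. With (2.4) this proves (iv).

In (iii), the bounds (2.1) force $\eta/2\le\theta\le1$. The function $\delta^4/V(\delta)$ is continuous and tends to $0$ with $\delta$, so (1.2) can be solved. By Potter's bounds, any positive sequence tending to $0$ is a scaling sequence with limit $|t|^{2\theta}$. Now apply Lemmas 2.2(b) and 2.3, and note that $W^1(t)=tZ$ with $Z$ standard normal. Together with Lemma 2.2(a), this also proves sufficiency in (i) and (ii).

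For necessity, let $K$ be rough and let $(d_j)$ be a scaling sequence with limit $v$. By (2.3) we can thin $(d_j)$ and find $n_j\uparrow\infty$ such that $\delta_{n_j}=d_j$ satisfies (1.2). Then
$$D_{n_j}/(h_{n_j}d_j)\to_{\mathscr D}\tau_v,\qquad d_j^2/h_{n_j}\asymp V(d_j)/d_j^2\to\infty .\tag{2.7}$$
If $V$ is not regularly varying with index 2, then $K$ is rough, and by Lemmas 2.3 and 2.4 we can take $\tau_v$ nondegenerate and nonnormal. The convergence of types theorem then excludes asymptotic normality, which proves (i). For every rough kernel we have now obtained (2.7) with some nondegenerate $\tau_v$. Hence $D_n/h_n^{3/2}$ is not tight, which proves (ii). □

We prepare for the first two lemmas with Hoeffding's decomposition. For even $G$ let
$$\psi_G(x,y)=G(x-y)-G*f(x)-G*f(y)+\textstyle\int (G*f)f,$$
and put
$$Q_n(G)=\frac1{n(n-1)}\sum_{i\ne j}\psi_G(X_i,X_j),\qquad \nu_n(\varphi)=\frac1n\sum_i\big(\varphi(X_i)-E\varphi(X_i)\big).$$
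Let $J=K*K$, $c_n=1-1/n$, $b_h=K_h*f-f$ and $\tilde b_h=J_h*f-f$. Then $\|\tilde b_h\|\le2\|b_h\|$. Expanding the squares shows that $\mathrm{MISE}_n$, $\mathrm{ISE}_n$ and $\mathrm{LS}_n+\|f\|^2$ equal $A_n+N_n^{(i)}$ for $i=0,1,2$, up to bounded multiples of $\nu_n(f)$ that do not depend on $h$. Here
$$\begin{aligned}N_n^{(0)}(h)&=-n^{-1}\|K_h*f\|^2,\\ N_n^{(1)}(h)&=N_n^{(0)}(h)+2\nu_n(c_n\tilde b_h-b_h)+c_nQ_n(J_h),\\ N_n^{(2)}(h)&=N_n^{(1)}(h)-2\nu_n(b_h)-2Q_n(K_h).\end{aligned}\tag{2.8}$$

We use a weak form of the inequality of Giné, Latała and Zinn (2000); see also Giné and Nickl (2016), Theorem 3.4.8. If $\psi$ is bounded and symmetric, $E\psi(y,X_1)=0$ for all $y$, and $\varsigma^2=\sup_yE\psi(y,X_1)^2$, then for $x\ge1$,
$$P\Big(\Big|\sum_{i\ne j}\psi(X_i,X_j)\Big|>Cx^2(n\varsigma+\|\psi\|_\infty)\Big)\le Ce^{-x}.$$
Since $f$ is bounded, this and Bernstein's inequality show that, for fixed bounded $G,\varphi\in L^2$, with probability at least $1-Ce^{-x}$,
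$$|Q_n(G)|\le Cx^2\Big(\frac{\|G\|}n+\frac{\|G\|_\infty}{n^2}\Big),\qquad|\nu_n(\varphi)|\le Cx\Big(\frac{\|\varphi\|}{\sqrt n}+\frac{\|\varphi\|_\infty}n\Big).\tag{2.9}$$

Let $\mathcal G$ be the space of even $L^2$ functions that vanish outside $[-6,6]$ and have integral zero. For $F,G\in\mathcal G$ define
$$Z_n(F,G)=n\sqrt{h_n}\,\{\nu_n(F_{h_n}*f)+Q_n(G_{h_n})\}.$$
Since $|\hat F(u)|\le C\|F\|\min(1,u^2)$, relations (2.2) and (2.3) give the first of the bounds
$$nh_n\|F_{h_n}*f\|^2\le C\|F\|^2,\qquad\|F_{h_n}*f\|_\infty\le C\|F\|.\tag{2.10}$$
The second follows from $\|F\|_1\le C\|F\|$. Consequently
$$\sigma_n^2(F,G)+EZ_n(F,G)^2\le C(\|F\|^2+\|G\|^2).\tag{2.11}$$

**PROOF OF LEMMA 2.1.** *Step 1: discretization.* Let $\epsilon_n=n^{-5/\eta}$ and $I_n=[n^{-4},n]$. The grid $I_n\cap\{e^{j\epsilon_n}:j\in\mathbb Z\}$ has polynomially many points. We claim that on an event $E_n$ of probability tending to 1,
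$$|N_n^{(i)}(h')-N_n^{(i)}(h)|\le\frac{C\log^2n}{n^2h}\qquad(h,h'\in I_n,\ |\log(h'/h)|\le\epsilon_n).\tag{2.12}$$

Put $\Omega=\omega_{3\epsilon_n}+\epsilon_n1_{[-2,2]}$. Then $\|\Omega\|_\infty\le C$ and $\|\Omega\|_1+\|\Omega\|^2\le Cn^{-5}$. If $\bar h$ is a grid point nearest to $h$, then $|K_{h'}-K_h|\le C\Omega_{\bar h}$. Therefore
$$|Q_n(K_{h'}-K_h)|\le C|Q_n(\Omega_{\bar h})|+Cn^{-5}.$$
Apply (2.9) at all grid points, with $x$ a large multiple of $\log n$. This bounds the right side as in (2.12). The other terms of (2.8) obey the same bound deterministically, since $\|K_{h'}-K_h\|_1\le Cn^{-5}$ and $\|J_{h'}-J_h\|_\infty\le Cn^{-5}/h$. This proves the claim.

*Step 2: consistency.* Apply (2.9) to the terms of (2.8) on the grid, and use (2.12). With probability tending to 1, for all $h\in I_n$,
$$|N_n^{(i)}(h)|\le C\log^2n\Big(\sqrt{\frac{B(h)}n}+\frac1{n\sqrt h}+\frac1n+\frac1{n^2h}\Big)\le C\sqrt{h_n}\,(\log^2n)\,A_n(h).$$
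The last inequality uses $A_n(h)\ge\max\{B(h),\alpha_0/(nh),\alpha_0/(nh_n)\}$. By (2.3) the bound is $o(A_n(h))$ uniformly.

In particular $\mathrm{LS}_n$, $\mathrm{ISE}_n-\|f\|^2$ and $\mathrm{MISE}_n-\|f\|^2$, evaluated at $h_n$, tend to $-\|f\|^2$ in probability. For $h>n$ all three exceed $-C/n$. With probability tending to 1 no two observations are within $2n^{-4}$ of each other, and then all three exceed $cn^3$ for $h<n^{-4}$. So $H_n^{(i)}\in I_n$ with probability tending to 1, and $A_n(H_n^{(i)})/A_n(h_n)\to1$ in probability.

Let $a_n(s)=nh_nA_n(h_ne^s)$. By Condition F′ and (2.3),
$$a_n(s)\to\alpha_0(e^{-s}+e^{\rho s}/\rho)\tag{2.13}$$
locally uniformly, together with two derivatives. The limit has a positive second derivative, equal to $\kappa$ at its minimizer $0$. Moreover $a_n(s)\ge\alpha_0e^R$ for $s\le-R$, and $a_n(s)\ge c\,nh_nB(h_ne^R)$ for $s\ge R$. Taking $R$ large, we conclude that $H_n^{(i)}/h_n\to1$ in probability.

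*Step 3: the local processes.* Taking $t=1$ in (2.5) gives $h_n\le C\delta_n^2$. Hence $t_n^{(i)}$ minimizes $p_n+Y_n^{(i)}$ up to $o_p(1)$, where
$$p_n(t)=\frac{a_n(\delta_nt)-a_n(0)}{\kappa\delta_n^2},\qquad Y_n^{(i)}(t)=\frac{nh_n}{\kappa\delta_n^2}\{N_n^{(i)}(h_ne^{\delta_nt})-N_n^{(i)}(h_n)\}.$$
Since $a_n'(0)=0$, (2.13) shows that $p_n(t)\to t^2/2$ locally uniformly and that $p_n(t)\ge ct^2$ for $|t|\le1/\delta_n$.

Put $\lambda_n=\sqrt{h_n}/(\kappa\delta_n^2)$. For $|t|\le1/\delta_n$ the functions
$$G_{n,t}=\lambda_n(K_{e^{\delta_nt}}-K),\qquad \Gamma_{n,t}=\lambda_n(J_{e^{\delta_nt}}-J)$$
belong to $\mathcal G$, and (2.8) gives
$$\begin{aligned}Y_n^{(1)}(t)&=Y_n^{(0)}(t)+Z_n(2c_n\Gamma_{n,t}-2G_{n,t},\,c_n\Gamma_{n,t}),\\ Y_n^{(2)}(t)&=Y_n^{(1)}(t)-2Z_n(G_{n,t},G_{n,t}).\end{aligned}\tag{2.14}$$
For $|s|,|s'|\le1$, Definition 1.1 yields
$$\|K_{e^s}-K_{e^{s'}}\|=e^{-s/2}V(s-s')^{1/2}+O(|s-s'|).\tag{2.15}$$
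Let $w(t)=|t|^{\gamma/2}+|t|$. By (2.5), subadditivity and (2.15),
$$\|\Gamma_{n,t}-\Gamma_{n,t'}\|\le2\|G_{n,t}-G_{n,t'}\|\le Cw(t-t').$$
Young's inequality then gives $|Y_n^{(0)}(t)-Y_n^{(0)}(t')|\le C\sqrt{h_n}\,w(t-t')$, so $Y_n^{(0)}\to0$ locally uniformly. Also $\|G_{n,t}\|_\infty+\|\Gamma_{n,t}\|_\infty\le C\lambda_n\le Ch_n^{-1/2}$. By (2.9) and (2.10), with probability at least $1-Ce^{-x}$,
$$|Y_n^{(i)}(t)-Y_n^{(i)}(t')|\le Cx^2\{w(t-t')+1/(nh_n)\}.\tag{2.16}$$

*Step 4: chaining.* Let $1\le R\le1/\delta_n$. For $|t|\le R$, let $\pi_lt$ be $t$ rounded toward $0$ to a multiple of $R2^{-l}$. By (2.16) and a union bound, the largest increment of $Y_n^{(i)}$ between neighbouring multiples in $[-R,R]$ has expectation at most
$$C(l+1)^2\{R2^{-l\gamma/2}+1/(nh_n)\}.$$
Sum these bounds up to $l=\lceil\log_2(1/\epsilon_n)\rceil$, and use (2.12) for the remainder. This gives
$$E\Big[1_{E_n}\sup_{|t|\le R}|Y_n^{(i)}(t)-Y_n^{(i)}(\pi_jt)|\Big]\le CR\sum_{l>j}l^22^{-l\gamma/2}+\frac{C\log^3n}{nh_n}.$$
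The last term tends to $0$ by (2.3). Taking $j$ large shows that *each $Y_n^{(i)}$ is asymptotically equicontinuous on compact sets.* Taking $j=0$ gives $E[1_{E_n}\sup_{|t|\le R}|Y_n^{(i)}(t)|]\le CR$.

With probability tending to 1, $E_n$ occurs, $|t_n^{(i)}|\le1/(2\delta_n)$ and $(p_n+Y_n^{(i)})(t_n^{(i)})\le1$. On this event, $2^{l-1}<|t_n^{(i)}|\le2^l$ with $l$ large forces $\sup_{|t|\le2^l}|Y_n^{(i)}(t)|\ge c4^l$. By Markov's inequality this has probability at most $C2^{-l}$. Summing over large $l$ proves the lemma. □

For Lemma 2.2 we need a central limit theorem in which the functions change with $n$. Its proof follows the martingale method of Hall (1984).

**PROPOSITION 2.5.** *Let $F_n,G_n\in\mathcal G$ have bounded $L^2$ norms, with $\|G_n\|_\infty=o(n\sqrt{h_n})$ and $\sigma_n^2(F_n,G_n)\to\sigma^2$. Then $Z_n(F_n,G_n)\to_{\mathscr D}N(0,\sigma^2)$. The same holds along subsequences.*

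**PROOF.** Write $h=h_n$ and $\psi=\psi_{(G_n)_h}$, and let $p$ be $(F_n)_h*f$ minus its mean under $f$. Then $Z_n$ is the sum of the martingale differences
$$\xi_j=\sqrt h\,p(X_j)+\frac{2\sqrt h}{n-1}\sum_{i<j}\psi(X_i,X_j).$$
Let $X$ have density $f$, and put
$$q(x)=E\psi(x,X)^2,\qquad u(x)=E\psi(x,X)p(X),\qquad\Psi(x,y)=E\psi(x,X)\psi(y,X).$$
By (2.10) we have $\|p\|_\infty\le C$, $Ep^2\le C/(nh)$ and $\|q\|_\infty\le C/h$. Also $\sup_xE|\psi(x,X)|\le C$, so by Schur's test the operator with kernel $\psi$ has norm at most $C$ on $L^2(f)$. Hence $Eu^2\le C/(nh)$ and $E\Psi^2\le CE\psi^2\le C/h$.

The sum of the conditional variances of the $\xi_j$ is
$$nhEp^2+\frac{4h}{n-1}\sum_i(n-i)u(X_i)+\frac{4h}{(n-1)^2}\sum_i(n-i)q(X_i)+\frac{8h}{(n-1)^2}\sum_{i<l}(n-l)\Psi(X_i,X_l).$$
The second and fourth terms are sums of uncorrelated centered variables and have variance $O(h)$. The third has variance $O(1/n)$ and mean $2hE\psi^2+o(1)$. The density $g$ of $X_1-X_2$ is continuous, with $g(0)=\|f\|^2$. Thus
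$$hE\psi^2=\int G_n(y)^2g(hy)\,dy+O(h)=\|f\|^2\|G_n\|^2+o(1),$$
and the sum of the conditional variances tends to $\sigma^2$ in probability. Finally,
$$\sum_jE\xi_j^4\le Cnh^2Ep^4+\frac{Ch^2}{n^3}(nE\psi^4+n^2Eq^2)\le C\Big(h+\frac{\|G_n\|_\infty^2}{n^2h}+\frac1n\Big)\to0 .$$
The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] applies. □

**PROOF OF LEMMA 2.2.** (a) Take $\delta_n=\sqrt{h_n}$, so that (2.5) holds with $\gamma=2$. Since $k'\in L^2$, we have $(K_{e^s}-K)/s\to-L$ in $L^2$. Hence $G_{n,t}\to-tL/\kappa$ and $\Gamma_{n,t}\to-2tK*L/\kappa$ in $\mathcal G$. By (2.11), (2.14) and equicontinuity, $Y_n^{(i)}(t)=t\zeta_n^{(i)}+o_p(1)$ locally uniformly, where
$$\zeta_n^{(0)}=0,\qquad\zeta_n^{(2)}=\frac2\kappa Z_n(2M,M),\qquad\zeta_n^{(2)}-\zeta_n^{(1)}=\frac2\kappa Z_n(L,L).$$
Both $t_n^{(i)}$ and $-\zeta_n^{(i)}$ are $O_p(1)$. Comparing the values of $p_n+Y_n^{(i)}$ at these two points gives $t_n^{(i)}=-\zeta_n^{(i)}+o_p(1)$.

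Neither $\hat L(u)=-u\hat K'(u)$ nor $\hat M=(1-\hat K)\hat L$ vanishes identically. With (2.11) this gives the bounds on $\sigma_n$. By (2.11) again, we may replace the second argument of $Z_n$ by approximations in $\mathcal G$ whose supremum norms are $o(n\sqrt{h_n})$. Now apply Proposition 2.5 along subsequences on which $\sigma_n$ converges, and use (2.4).

(b) The hypotheses imply (2.5) and $\lambda_n^2V(\delta_n)\to1/(8\|f\|^2)$. Since $K$ is rough, $\lambda_n\delta_n\to0$. So (2.15) gives
$$8\|f\|^2\|G_{n,t}-G_{n,t'}\|^2\to v(t-t').\tag{2.17}$$
Fix $t$. From $|\hat K'(u)|\le|u|$ and $\|G_{n,t}\|_1\le C$ we get
$$|\hat G_{n,t}(u)|\le C\min(1,\lambda_n\delta_nu^2).$$
This has two consequences. First, by (2.2) and regular variation,
$$\|(G_{n,t})_{h_n}*f\|^2\le CB\big(h_n\sqrt{\lambda_n\delta_n}\big)=o(B(h_n)),$$
so $Z_n(G_{n,t},0)=o_p(1)$. Second, in
$$\hat\Gamma_{n,t}(u)=\hat G_{n,t}(u)\{\hat K(e^{\delta_nt}u)+\hat K(u)\}$$
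the first factor tends to $0$ pointwise and boundedly, and the second converges in $L^2$. Thus $\|\Gamma_{n,t}\|\to0$.

Now (2.11) and (2.14) give
$$Y_n^{(1)}(t)=o_p(1),\qquad Y_n^{(2)}(t)=-2Z_n(0,G_{n,t})+o_p(1).$$
Since $\|G_{n,t}\|_\infty\le Ch_n^{-1/2}=o(n\sqrt{h_n})$, Proposition 2.5 applies to linear combinations of the $G_{n,t}$. By (2.17), the finite-dimensional laws of $Y_n^{(2)}$ converge to those of $W_v$. Equicontinuity gives weak convergence in the supremum norm on compact sets.

By the argmin theorem [van der Vaart and Wellner (1996), Theorem 3.2.2], tight approximate minimizers then converge in law to the minimizer of the limit process, provided that process is continuous and its minimizer is unique. Lemmas 2.1 and 2.3 supply these conditions. Hence $t_n^{(2)}\to_{\mathscr D}\tau_v$, while $t_n^{(0)}$ and $t_n^{(1)}$ tend to $0$ in probability. Conclude by (2.4). □

The next proof uses the shift argument of Groeneboom (1989) and, for uniqueness, a linear perturbation as in Pimentel (2014).

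**PROOF OF LEMMA 2.3.** Dudley's entropy bound gives a continuous version with $E\sup_{|t|\le R}|W_v(t)|\le CR$ for $R\ge1$. By the Borel–Cantelli lemma along $R=2^l$, almost surely $W_v(t)=o(t^2)$ as $|t|\to\infty$. So for every $z$ the set $S_z$ of minimizers of $t^2/2-zt+W_v(t)$ is nonempty.

The minimum is a concave function of $z$, and $-t$ is a supergradient of it for each $t\in S_z$. Hence, on each path, $S_z$ is a singleton for all but countably many $z$. Because the increments are stationary, $S_z$ has the law of $z+S_0$. Fubini's theorem now shows that $S_0$ is almost surely a singleton.

Under (2.6), write $W_v(t)=-aZt+W_{v_0}(t)$ with $Z$ standard normal and independent of $W_{v_0}$. Conditioning on $Z$ and using the shift property for $W_{v_0}$, we find that
$$\tau_v=_{\mathscr D}aZ+\tau_{v_0},$$
with independent summands. Suppose that $\tau_v$ is normal or degenerate. By Cramér's decomposition theorem, so is $\tau_{v_0}$, whose law is symmetric.

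We have $\sup_{|t|\le2R}v_0(t)=o(R^2)$. Gaussian concentration therefore gives, for every fixed $A$ and all large $R$,
$$P(R\le|\tau_{v_0}|\le2R)\le P\Big(\sup_{|t|\le2R}|W_{v_0}(t)|\ge R^2/2\Big)\le e^{-AR^2}.$$
No nondegenerate normal law has such tails, so $\tau_{v_0}=0$ almost surely. But if $v_0(t)>0$, then $t^2/2+W_{v_0}(t)<0$ with positive probability. This is a contradiction. □

To find the scaling sequence we combine the classical truncated variance criterion [Feller (1971), Chapter XVII] with a selection of Pólya peaks [Bingham, Goldie and Teugels (1987), Section 2.5].

**PROOF OF LEMMA 2.4.** Put $T(y)=\mu\{|\xi|>y\}$ and $U(y)=\int_{|\xi|\le y}\xi^2d\mu$. Suppose first that $y^2T(y)/U(y)\to0$ as $y\to\infty$. Then $U$ is slowly varying, because $0\le U(ry)-U(y)\le r^2y^2T(y)$ for $r>1$. Splitting (1.1) at $|\xi|=\epsilon/s$, and letting $s\downarrow0$ and then $\epsilon\downarrow0$, gives $V(s)\sim s^2U(1/s)$. This contradicts the hypothesis. So there are $x_j\to\infty$ with $0<U(x_j)\le Cx_j^2T(x_j)$.

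Averaging (1.1) over $s$ gives
$$T(y)\le\frac y2\int_0^{2/y}V(s)\,ds,\tag{2.18}$$
so $T(y)=O(y^{-\eta})$. Let $\gamma=\eta/2$. The continuous function $y^\gamma T(y)$ tends to $0$, so it attains its maximum over $[x_j,\infty)$ at some point $y_j$. Define
$$\bar V(s)=\int\min(1,s^2\xi^2)\,d\mu=2s^2\int_0^{1/s}yT(y)\,dy .$$
For $0<s\le1/y_j$, splitting the last integral at $x_j$ gives
$$\bar V(s)\le C(sx_j)^2T(x_j)+2s^2y_j^\gamma T(y_j)\int_0^{1/s}y^{1-\gamma}dy\le C(sy_j)^\gamma T(y_j).$$
Both $V(s)$ and $\bar V(s)$ are at most $4\bar V(s/2)$. Hence
$$V(s)+\bar V(s)\le C(sy_j)^\gamma T(y_j)\qquad(0<s\le2/y_j).\tag{2.19}$$
By (2.18) there is $d_j\in(0,2/y_j]$ with $V(d_j)\ge T(y_j)$. Then (2.19) yields
$$c\le d_jy_j\le2,\qquad V(d_j)\asymp T(y_j),\qquad V(d_jt)\le C|t|^\gamma V(d_j)\quad(|t|\le1).$$

Let $\mu_j$ be the image of $\mu/V(d_j)$ under $\xi\mapsto d_j\xi$, and let $m_j(d\xi)=\min(1,\xi^2)\mu_j(d\xi)$. The total masses $\bar V(d_j)/V(d_j)$ are bounded by (2.19). The $m_j$ are tight, since the choice of $y_j$ gives
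$$m_j\{|\xi|>R\}=T(R/d_j)/V(d_j)\le(2/R)^\gamma\qquad(R\ge2).$$
Also $\mu_j\{|\xi|\ge c\}\ge T(y_j)/V(d_j)$ is bounded away from $0$. Along a subsequence, then, $m_j$ converges weakly to a finite measure $m$ that is not concentrated at $0$.

The function $|e^{it\xi}-1|^2/\min(1,\xi^2)$, with value $t^2$ at $\xi=0$, is bounded and continuous in $\xi$. Therefore
$$\frac{V(d_jt)}{V(d_j)}\to m\{0\}\,t^2+\int_{\xi\ne0}\frac{|e^{it\xi}-1|^2}{\min(1,\xi^2)}\,m(d\xi).$$
Call the integral $v_0(t)$. It is the spectral representation of the increment variance of a Gaussian process, and it is dominated by the whole limit, so it is admissible. It is not identically zero, and it is $o(t^2)$ by dominated convergence. □

This completes the proof of Theorem 1.3. We turn to the examples.

**LEMMA 2.6.** *Let $K$ satisfy Condition* K′. *Then Condition* F′ *holds, and $B(h)/h^\rho$ has a positive limit, in each of these cases:*

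- *the jump case, with $\rho=1$;*
- *the kink case, with $\rho=3$;*
- *densities with a weak second derivative in $L^2$, including the smooth case, with $\rho=4$;*
- *gamma densities of shape $p\in[1,5/2)$, $p\ne3/2$, with $\rho=2p-1$.*

**PROOF.** Let $g(x)=\int f(y)f(x+y)\,dy$. We first show that there are constants $c_1$ and $c_2\ne0$ such that $r(x)=g(x)-g(0)-c_1x^2$ is twice continuously differentiable for small $x>0$, with
$$r^{(j)}(x)=c_2\frac{d^j}{dx^j}x^\rho+o(x^{\rho-j}),\qquad j=0,1,2.\tag{2.20}$$

In the jump case, the distributional derivative of $f$ is a finite sum of point masses plus a bounded, piecewise continuous function. Its autocorrelation is $-g''$. Near $0$ this is a positive point mass at $0$ plus a bounded function that is continuous off $0$. Integrating twice gives (2.20) with $\rho=1$.

In the kink case, the same argument applied to $f'$ gives $g''(x)=g''(0)+c|x|+O(x^2)$. If $f''\in L^2$, then $g$ is even and four times continuously differentiable, with $g^{(4)}(0)=\|f''\|^2>0$. For the gamma density with unit scale, $\hat g(u)=(1+u^2)^{-p}$. The series for the modified Bessel function gives $g(x)=P_1(x^2)+|x|^{2p-1}P_2(x^2)$, with $P_1,P_2$ entire and $P_2(0)\ne0$. So (2.20) holds in all cases.

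Since $\int(J-2K)=-1$ and $\int u^2(J-2K)(u)\,du=0$,
$$B(h)=g(0)+\int(J-2K)(u)g(hu)\,du=\int(J-2K)(u)\,r(h|u|)\,du .$$
By (2.20) we may differentiate twice under the integral. Dominated convergence shows that $B$ satisfies (2.20) with $c_2$ replaced by $c_2I$, where
$$I=E\big[\tfrac12|Y+Y'|^\rho+\tfrac12|Y-Y'|^\rho-|Y|^\rho-|Y'|^\rho\big]$$
and $Y,Y'$ are independent with density $K$. For $\rho<2$ and $yy'\ne0$,
$$\tfrac12|y+y'|^\rho+\tfrac12|y-y'|^\rho\le(y^2+y'^2)^{\rho/2}<|y|^\rho+|y'|^\rho .$$
Both inequalities are reversed for $\rho>2$. Thus $I\ne0$, and the lemma follows. □

**PROOF OF COROLLARY 1.4.** These kernels have bounded variation. The inner integral in (1.1) is a constant multiple of the beta function at $(1/4+i\xi/2,\ \beta+1)$. By Stirling's formula, $\mu$ has a density asymptotic to $c|\xi|^{-2\beta-2}$. So $K$ is a Sobolev kernel for $\beta>1/2$. As $s\downarrow0$, we have $V(s)\sim cs^2\log(1/s)$ for $\beta=1/2$ and $V(s)\sim cs^{2\beta+1}$ for $\beta<1/2$. Solve (1.2) and apply Theorem 1.3, recalling that $H_n^*/h_n$ and $h_n^*/h_n$ tend to 1 in probability.

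For the uniform kernel, $\alpha_0=1/2$ and $V(s)=1-e^{-|s|/2}$. Thus $\delta_n^3\sim16\|f\|^2h_n/(1+\rho)^2$. By Brownian scaling, the minimizer of $t^2/2+W^{1/2}(t)$ has the law of $2^{2/3}$ times that of $t^2+W^{1/2}(t)$. □

**PROOF OF PROPOSITION 1.5.** Write $V_F$ for the dilation modulus of an even function $F$. For fixed $s$, $V_F(s)^{1/2}$ is a seminorm in $F$, bounded by $2\|F\|$. For $F=1_{[-z,z]}$ we have $V_F(s)=4z(1-e^{-|s|/2})$. Integrating over level sets shows that $V_F(s)\le2|s|$ for every even unimodal $F$ with $0\le F\le1_{[-1,1]}$.

Let $z_j=1-2^{-j}$. We choose infinitely differentiable functions $F_j$ of this kind, equal to $1$ for $|x|\le z_j-2^{-j-2}$ and to $0$ for $|x|\ge z_j+2^{-j-2}$, and weights $0<p_j\le4^{-j}$. The sum $S=\sum_jp_jF_j$ is then smooth and positive on $(-1,1)$, and $S(x)\le C(1-|x|)^2$. So $K=S/\int S$ is unimodal and everywhere differentiable, and it satisfies Condition K′.

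The choices are made inductively. Let $S_j$ be the $j$th partial sum, and suppose that $p_j$ has been fixed. Since $V_{S_{j-1}}(s)=O(s^2)$, we can choose $s_j<1/j$, and then $F_j$ close to $1_{[-z_j,z_j]}$ in $L^2$, so that $V_{S_j}(s_j)>4s_j^{3/2}$. As $S_j$ is smooth, there is $q_j>0$ with $V_{S_j}(s)\le q_js^2$ and $V_{S_j}(s)\sim q_js^2$ as $s\to0$. Choose $d_j<1/j$ such that
$$V_{S_j}(s)\ge(1-1/j)q_js^2\qquad(|s|\le jd_j).$$
Take all later weights so small that $r_j=\sum_{l>j}p_l$ satisfies $2r_j^2\le\min(s_j^{1/2},\,q_jd_j/j)$.

Now $|V_S(s)^{1/2}-V_{S_j}(s)^{1/2}|\le r_j\sqrt{2|s|}$. It follows that $V_S(s_j)\ge s_j^{3/2}$, so $K$ is rough and $V$ is not regularly varying with index 2. It also follows that $V_S(d_jt)/(q_jd_j^2)$ tends to $t^2$ and is at most $4|t|$ for $|t|\le1$. So $(d_j)$ is a scaling sequence with limit $t^2$.

By (2.7), a rescaling of $D_n$ has a standard normal limit along one subsequence. By Lemmas 2.3 and 2.4, a rescaling has a nondegenerate nonnormal limit along another. The convergence of types theorem excludes a nondegenerate limit along the whole sequence. □
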